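# Graph Strength Is the Limit of Linear Mean Square Consensus over Uncertain Networks with Shared Link Outputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider identical single-input discrete-time linear agents that are stabilizable but not asymptotically stable. Every link carries the same scalar linear function of a relative state, corrupted by independent multiplicative white noise. Known consensus conditions for this model concern a fixed protocol and involve Laplacian eigenvalues. We ask what limit the links themselves impose. If the link outputs can be shared without error or delay, some linear protocol achieves mean square consensus if and only if $M(A)^2<1+\mathsf S$. Here $M(A)$ is the Mahler measure of an agent, and $\mathsf S$ is the strength, or fractional spanning tree packing number, of the graph weighted by the inverse variances. Memory and time variation give no improvement. Two given agents can be made to agree exponentially fast exactly when they lie in a subgraph of strength greater than $M(A)^2-1$. We also obtain exact conditions for sharing within ordered groups, for time-invariant protocols with a prescribed output, and for uncertain input channels.

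*Key words:* Consensus, multiplicative noise, Mahler measure, graph strength, effective resistance.

## 1 Introduction

An unstable plant can be stabilized over a noisy channel only if the channel is good enough. For a single-input plant under state feedback through one channel with multiplicative noise of variance $\sigma^2$, the exact requirement is $M(A)^2<1+\sigma^{-2}$, where $M(A)$ is the Mahler measure of the plant [2]. Consensus of unstable agents meets a second obstacle. Even over ideal channels, a gain or filter common to all agents must accommodate every nonzero Laplacian eigenvalue, which leads to conditions on the eigenratio of the graph [3,4].

Li and Chen [1] combined the two effects by placing an independent multiplicative uncertainty on every link. For an undirected graph with extreme nonzero Laplacian eigenvalues $\lambda_2$ and $\lambda_N$, they proved that a static protocol with scaling factor $\alpha$ achieves mean square consensus if

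$$(\alpha\lambda_i-1)^2+\alpha^2\sigma_{\max}^2\lambda_i<M(A)^{-2},\qquad i=2,N. \tag{1}$$

Here $\sigma_{\max}^2$ is the largest sum of the two variances on an edge. They interpret (1) as a limitation imposed jointly by synchronizability, instability and noise. However, (1) reflects both what the links deliver and how one protocol uses it. This suggests a question: *how much instability can these links support if their outputs are put to the best linear use?*

In this paper we answer that question for single-input agents whose links use a common gain row, as in [1]. Give link $e$ the capacity $\sigma_e^{-2}$, and let $\mathsf S$ be the strength of the resulting graph. No linear protocol achieves consensus unless

$$M(A)^2<1+\mathsf S. \tag{2}$$

If the link outputs can be shared, a memoryless protocol achieves consensus whenever (2) holds. The network then behaves like one channel of variance $1/\mathsf S$, and the Laplacian spectrum plays no role.

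We also determine what survives when (2) fails. The agents split into clusters of strength greater than $M(A)^2-1$. Linear protocols can produce exponential agreement inside each cluster and between no other pairs. In particular, the maximum flow between two agents does not determine whether they can agree.

Three further results vary the information structure. The first gives the exact threshold when outputs are shared only within ordered groups. It settles acyclic leader-follower graphs with no sharing at all. The second extends the single-channel equivalence to time-invariant protocols with a prescribed scalar output, which may have delays and nonminimum-phase zeros. The third gives the exact threshold for the uncertain input channels of [1] when all relative states are available, with a converse that covers nonlinear controllers.

The closest earlier results keep the protocol fixed. Sufficient conditions for fading networks appear in [1,5,6], and gain conditions for integrator agents appear in [7]. Xu, Mo and Xie [8] obtain an exact spectral condition for single-input agents without stable modes when all links fade identically. For nonidentical losses, their exact test is a bilinear matrix inequality. Two scalar agents with uncertain inputs are treated in [9]. For unstructured time-invariant control of minimum-phase plants over parallel uncertain channels, [10,11] give exact tests in the form of generalized eigenvalue problems. Condition (2), in contrast, is a closed formula for every graph and all variances, and its necessity covers time-varying protocols.

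Several ingredients are borrowed. The Riccati design follows [1,12], and the estimator is the least squares estimator for relative measurements [13]. Our weights are those of maximum entropy spanning tree distributions [14], a case of the scaling of Barthe [15] and Forster [16]. The clusters come from the principal partition of a graph [17,18]. Strength is also known to govern secret key generation in pairwise independent networks [19]. We are not aware of an earlier connection between strength and mean square consensus of unstable agents.

Section 2 collects the graph facts, and Section 3 states the problem. Sections 4 and 5 treat uncertain links and uncertain inputs. Section 6 gives examples, and Section 7 concludes.

## 2 Mathematical Preliminaries

### 2.1 Notations

We write $\mathbf E$ for expectation, $\otimes$ for the Kronecker product and $X^\dagger$ for the pseudoinverse. Inequalities between symmetric matrices are in the semidefinite order. The Euclidean norm is $\|\cdot\|$, and $\|\cdot\|_2$ is the $\mathcal H_2$ norm of a transfer function. We put

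$$M(A)=\prod_i\max\{1,|\lambda_i(A)|\},\qquad \theta=M(A)^2-1.$$

### 2.2 Graph Strength and Effective Resistance

A graph $\mathcal G=(\mathcal V,\mathcal E)$ has nodes $\mathcal V=\{1,\dots,N\}$ and finitely many links, possibly parallel. Link $e$ has a receiver $i(e)$, a sender $j(e)\ne i(e)$ and a capacity $c_e>0$. An undirected edge counts as two opposite links. The incidence vector $d_e$ has entry $1$ at $i(e)$, entry $-1$ at $j(e)$, and zeros elsewhere. Connectivity and spanning trees always ignore directions.

Let $\mathcal G[U]$ be the subgraph induced by $U\subseteq\mathcal V$, and $c[U]$ its total capacity. For a partition $\mathcal P$ of $\mathcal V$, let $c(\mathcal P)$ be the capacity of the links that cross between its parts. The *strength* is

$$\mathsf S(\mathcal G)=\min_{|\mathcal P|\ge2}\frac{c(\mathcal P)}{|\mathcal P|-1},$$

with $\mathsf S=\infty$ for a single node. It equals the largest total weight of spanning trees that can be packed within the capacities [20,21], and it is computable in polynomial time [22]. It lies between half the minimum cut and the minimum cut. For $i\ne j$, define

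$$\mathsf S_{ij}=\max\{\mathsf S(\mathcal G[U]):\ i,j\in U\}.$$

Suppose that $\mathcal G$ is connected. For weights $w_e>0$, put

$$\mathcal L_w=\sum_e w_ed_ed_e^T,\qquad R_e=d_e^T\mathcal L_w^\dagger d_e,\qquad \tau(w)=\sum_{\mathcal T}\prod_{e\in\mathcal T}w_e,$$

where $\mathcal T$ ranges over spanning trees. Thus $R_e$ is the effective resistance across $e$. The matrix-tree theorem gives Kirchhoff's formula

$$w_eR_e=\frac{\partial\log\tau(w)}{\partial\log w_e}. \tag{3}$$

The right side is the probability that $e$ belongs to a tree drawn with probability proportional to the product of its weights.

The next two lemmas are versions of known facts [14,17,18]. We prove them in the form needed here.

**Lemma 1.** *Let $\mathcal G$ be connected, $N\ge2$ and $s>0$.*

*(a) There are positive weights with $s\,w_eR_e<c_e$ for all $e$ if and only if $s<\mathsf S(\mathcal G)$.*

*(b) If $c[U]<s(|U|-1)$ whenever $|U|\ge2$, there are positive weights with $s\,w_eR_e\ge c_e$ for all $e$.*

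**Proof.** (a) Every spanning tree has at least $|\mathcal P|-1$ links crossing $\mathcal P$. By (3), the sum of $w_eR_e$ over the crossing links is at least $|\mathcal P|-1$. This proves necessity.

For sufficiency, choose $s<s'<\mathsf S$ and consider

$$f(\mu)=\log\tau(w)+c^T\mu/s',\qquad w_e=\exp(-\mu_e),\quad \mu\ge0. \tag{4}$$

Build a spanning tree $\mathcal T$ greedily, in increasing order of $\mu_e$. For $h\ge0$, let $\mathcal P_h$ be the partition into the components formed by the links with $\mu_e\le h$. The tree has exactly $|\mathcal P_h|-1$ links with $\mu_e>h$. Every link crossing $\mathcal P_h$ has $\mu_e>h$, so

$$|\mathcal P_h|-1\le \mathsf S^{-1}\sum_{e:\,\mu_e>h}c_e.$$

Integration over $h$ gives $\sum_{e\in\mathcal T}\mu_e\le c^T\mu/\mathsf S$. Hence $f(\mu)\ge(1/s'-1/\mathsf S)c^T\mu$, and $f$ has a minimizer. All partial derivatives are nonnegative there. By (3), this means $w_eR_e\le c_e/s'$.

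(b) Choose $s'<s$ with $c[U]\le s'(|U|-1)$ for all nonempty $U$. Now put $w_e=\exp(\mu_e)$ and $f(\mu)=\log\tau(w)-c^T\mu/s$ for $\mu\ge0$. Build $\mathcal T$ in decreasing order of $\mu_e$. Its number of links with $\mu_e>h$ is $\sum_U(|U|-1)$, summed over the components formed by all such links. This is at least $\sum_{\mu_e>h}c_e/s'$. Hence $f(\mu)\ge(1/s'-1/s)c^T\mu$. At a minimizer, (3) gives $w_eR_e\ge c_e/s$. ∎

**Lemma 2.** *Let $\mathcal G$ be connected.*

*(a) The maximal sets $U$ with $\mathsf S(\mathcal G[U])>\theta$ partition $\mathcal V$. Distinct nodes $i,j$ lie in the same set if and only if $\mathsf S_{ij}>\theta$.*

*(b) If $s>\mathsf S_{ij}$, there is a partition separating $i$ from $j$ such that contracting its parts, and deleting loops, gives a graph that satisfies the hypothesis of Lemma 1(b).*

**Proof.** (a) Suppose that $U$ and $U'$ intersect and that both have strength at least $s$. Take a partition of $U\cup U'$ into $p$ parts, of which $q$ meet $U$. Its crossing links inside $U$ have capacity at least $s(q-1)$.

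Merge those $q$ parts. All $p-q+1$ resulting parts meet $U'$, so the links that still cross have capacity at least $s(p-q)$. None of them lies inside $U$. Thus $U\cup U'$ has strength at least $s$, and the claim follows.

(b) Among all partitions, including the trivial one, minimize $c(\mathcal P)-s|\mathcal P|$. Take a minimizer with the fewest parts. Splitting a part cannot lower the objective, so every part has strength at least $s$. Hence $i$ and $j$ are separated. Merging $q\ge2$ parts strictly raises the objective, so the links between them have capacity less than $s(q-1)$. ∎

## 3 Uncertain Links and Problem Formulation

Consider $N\ge2$ agents

$$x_i(k+1)=Ax_i(k)+Bu_i(k),\qquad x_i\in\mathbf R^n,\quad u_i\in\mathbf R. \tag{5}$$

**Assumption 1.** $(A,B)$ is stabilizable, and $A$ has an eigenvalue of modulus at least one.

The output of link $e$ is the quantity that enters the protocol of [1]:

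$$y_e(k)=[1+\Delta_e(k)]\,K(k)\,[x_{i(e)}(k)-x_{j(e)}(k)]. \tag{6}$$

The row $K(k)\in\mathbf R^{1\times n}$ is common to all links. We allow it to vary with time.

**Assumption 2.** The variables $\Delta_e(k)$ are independent over $e$ and $k$, with mean zero and variance $\sigma_e^2\in(0,\infty)$. The capacities are $c_e=\sigma_e^{-2}$.

**Assumption 3.** $\mathcal G$ is connected when directions are ignored.

A *linear protocol* consists of deterministic rows $K(k)$ and deterministic matrices $H(k,l)$, with

$$u(k)=\sum_{l=0}^kH(k,l)\,y(l). \tag{7}$$

It is *local* if $u_i$ uses only the links with $i(e)=i$. It achieves *mean square consensus* if $\mathbf E\|x_i(k)-x_j(k)\|^2\to0$ for all $i,j$ and all $x(0)$. Agents $i$ and $j$ *agree exponentially* if there are $C$ and $\rho<1$ such that

$$\mathbf E\|x_i(k)-x_j(k)\|^2\le C\rho^k\|x(0)\|^2\quad\text{for all }k\text{ and }x(0).$$

The left side is a quadratic form in $x(0)$. Both properties therefore extend to square-integrable random initial states independent of the uncertainties.

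**Remark 1.** The protocol of [1] is the local rule $u_i=\alpha\sum_{e:\,i(e)=i}y_e$. The class (7) also contains its weighted, filtered and time-varying variants. A general member requires the agents to share link outputs without further error. This is natural when the uncertainty arises in sensing relative states, as in [7], and a reliable data network is available. Our impossibility results for (7) hold whether or not such sharing is available.

## 4 Consensus over Uncertain Communication Channels

### 4.1 Consensus of All Agents

We use the modified algebraic Riccati equation (MARE)

$$P=A^TPA-\gamma A^TPB(B^TPB)^{-1}B^TPA+Q,\qquad \gamma=\frac{s}{1+s}. \tag{8}$$

**Lemma 3** ([12]; see also [1]). *Under Assumption 1, if $Q>0$ and $s>\theta$, then (8) has a solution $P>0$.*

The next lemma bounds what a linear protocol can learn about offsets between groups of agents. Fix a partition $\{U_0,\dots,U_r\}$ with $r\ge1$. Let the orthonormal columns of $Z\in\mathbf R^{n\times m}$ span the invariant subspace of $A$ for the eigenvalues of modulus at least one. Then $AZ=ZA_u$, with $|\det A_u|=M(A)$.

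Let $\eta=(\eta_1,\dots,\eta_r)\in\mathbf R^{rm}$ be independent of the uncertainties, with $\mathbf E\,\eta\eta^T=\Sigma_0>0$. Put $\eta_0=0$ and

$$x_i(0)=Z\eta_l\qquad(i\in U_l). \tag{9}$$

Let $\varepsilon_1,\dots,\varepsilon_r$ be the coordinate vectors of $\mathbf R^r$, and let $\varepsilon_0=0$. For $i\in U_l$ and $j\in U_{l'}$, put $b_{ij}=\varepsilon_l-\varepsilon_{l'}$. Finally, define

$$b_e=b_{i(e)j(e)},\qquad g_k=(K(k)ZA_u^k)^T,\qquad h_e=b_e\otimes g_k,$$

where the dependence of $h_e$ on $k$ is suppressed.

**Lemma 4.** *Under Assumptions 1 and 2, for every linear protocol started from (9), there are matrices $\Sigma_k>0$ such that*

$$\Sigma_{k+1}^{-1}\le\Sigma_k^{-1}+\sum_{e:\,h_e\ne0}c_e\frac{h_eh_e^T}{h_e^T\Sigma_kh_e}, \tag{10}$$

$$\mathbf E\|x_i(k)-x_j(k)\|^2\ge\operatorname{tr}\big[(b_{ij}^T\otimes A_u^k)\,\Sigma_k\,(b_{ij}^T\otimes A_u^k)^T\big]. \tag{11}$$

**Proof.** By independence, all signals are square integrable. Let $\mathcal Y_k$ be the linear span in $L^2$ of the outputs $y_e(l)$ with $l<k$. A tilde will denote the component orthogonal to $\mathcal Y_k$. Set $\Sigma_k=\mathbf E\,\tilde\eta\tilde\eta^T$.

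All inputs before time $k$ belong to $\mathcal Y_k$. Therefore

$$\tilde x_i(k)-\tilde x_j(k)=(b_{ij}^T\otimes ZA_u^k)\tilde\eta,$$

which gives (11). It also shows that the link signal $z_e=K(k)[x_{i(e)}(k)-x_{j(e)}(k)]$ satisfies $\mathbf Ez_e^2\ge h_e^T\Sigma_kh_e$.

The variables $\nu_e=\Delta_e(k)z_e$ are orthogonal to $\eta$, to $\mathcal Y_k$ and to each other. Thus

$$\tilde y_e(k)=h_e^T\tilde\eta+\nu_e,\qquad v_e:=\mathbf E\nu_e^2\ge h_e^T\Sigma_kh_e/c_e.$$

If $h_e=0$, then $\tilde y_e(k)$ is orthogonal to $\tilde\eta$ and to the other innovations, so it can be discarded. If $h_e\neq0$ and $\Sigma_k>0$, then $v_e>0$. The information form of linear least squares now gives

$$\Sigma_{k+1}=\Big(\Sigma_k^{-1}+\sum_{e:\,h_e\ne0}h_eh_e^T/v_e\Big)^{-1}>0.$$

Induction proves (10). ∎

**Theorem 1.** *Under Assumptions 1–3, a linear protocol (6)–(7) achieving mean square consensus exists if and only if*

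$$M(A)^2<1+\mathsf S(\mathcal G).$$

*In that case, choose $\theta<s<\mathsf S(\mathcal G)$, weights with $s\,w_eR_e\le c_e$, and a solution $P>0$ of (8). Then all agents agree exponentially under*

$$K=-(B^TPB)^{-1}B^TPA,\qquad u(k)=\gamma\,\mathcal L_w^\dagger\sum_ew_ed_e\,y_e(k). \tag{12}$$

**Proof.** *Sufficiency.* The weights exist by Lemma 1(a), and $P$ exists by Lemma 3. The closed loop is

$$x(k+1)=[I\otimes A+\Gamma(k)\otimes BK]x(k),\qquad \Gamma(k)=\gamma\mathcal L_w^\dagger\sum_ew_e[1+\Delta_e(k)]d_ed_e^T.$$

We have $\mathbf E\,\mathcal L_w\Gamma=\gamma\mathcal L_w$. Independence and the bound $\sigma_e^2w_eR_e\le1/s$ give

$$\mathbf E\,\Gamma^T\mathcal L_w\Gamma=\gamma^2\Big(\mathcal L_w+\sum_e\sigma_e^2w_e^2R_e\,d_ed_e^T\Big)\le\gamma^2(1+1/s)\mathcal L_w=\gamma\mathcal L_w.$$

Put $\Omega=A^TPB(B^TPB)^{-1}B^TPA\ge0$, so that $A^TPBK=-\Omega$ and $K^TB^TPBK=\Omega$. For $V=x^T(\mathcal L_w\otimes P)x$, we obtain

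$$\begin{aligned}\mathbf E\{V(k+1)\mid x(k)=x\}&=x^T\big[\mathcal L_w\otimes A^TPA+\mathbf E\{\Gamma^T\mathcal L_w\Gamma-\mathcal L_w\Gamma-\Gamma^T\mathcal L_w\}\otimes\Omega\big]x\\&\le x^T[\mathcal L_w\otimes(P-Q)]x\le\rho V(k),\end{aligned} \tag{13}$$

where $\rho=1-\lambda_{\min}(Q)/\lambda_{\max}(P)<1$. Since $\mathcal G$ is connected, $V$ is positive definite in the state differences. Exponential agreement follows.

*Necessity.* Apply Lemma 4 with $\Sigma_0=I$ to a partition that attains the strength, so that $c(\mathcal P)=r\mathsf S$. Consider

$$\Xi=\sum_{e:\,h_e\ne0}c_e\frac{\Sigma_k^{1/2}h_eh_e^T\Sigma_k^{1/2}}{h_e^T\Sigma_kh_e}.$$

Only crossing links contribute, so $\operatorname{tr}\Xi\le r\mathsf S$. All the vectors $h_e$ lie in $\mathbf R^r\otimes g_k$, so $\operatorname{rank}\Xi\le r$. By (10) and the arithmetic-geometric mean inequality,

$$\frac{\det\Sigma_k}{\det\Sigma_{k+1}}\le\det(I+\Xi)\le(1+\mathsf S)^r.$$

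Choose $i_l\in U_l$ for each $l$. Using (11) and the same inequality again, we find

$$\sum_{l=1}^r\mathbf E\|x_{i_l}(k)-x_{i_0}(k)\|^2\ge\operatorname{tr}\big[(I\otimes A_u^k)\Sigma_k(I\otimes A_u^k)^T\big]\ge rm\left(\frac{M(A)^2}{1+\mathsf S}\right)^{k/m}. \tag{14}$$

If $M(A)^2\ge1+\mathsf S$, the left side does not tend to zero. ∎

**Remark 2.** Protocol (12) feeds back a weighted least squares estimate of the disagreement. Its weights solve the convex program (4), and in general they are not the inverse variances. Subtracting $u_1$ from every input leaves all state differences unchanged. Hence Theorem 1 also holds when agent 1 is a leader with zero input.

**Remark 3.** For $i=2$, the minimum over $\alpha$ of the left side of (1) is $\sigma_{\max}^2/(\lambda_2+\sigma_{\max}^2)$. Thus (1) requires $\theta<\lambda_2/\sigma_{\max}^2$. On an undirected cycle with all variances equal to $\sigma^2$, this forces $\sigma^2\theta<2\pi^2/N^2$. The exact limit in Theorem 1 is $\sigma^2\theta<2N/(N-1)$.

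**Remark 4.** Linearity cannot be dropped. Take two scalar agents with $A=a$, joined by two links of capacity $c$, and let $1+\Delta_e$ take the values $0$ and $1+1/c$. Each link then loses its packet with probability $1/(1+c)$. A nonlinear protocol can cancel the disagreement at the first nonzero output. It succeeds when $a^2<(1+c)^2$, whereas linear protocols need $a^2<1+2c$. See [23] for nonlinear gains under continuous noise.

### 4.2 Partial Consensus

Call the sets in Lemma 2(a) the *clusters* of the network.

**Theorem 2.** *Under Assumptions 1–3, some linear protocol makes agents $i\ne j$ agree exponentially if and only if*

$$M(A)^2<1+\mathsf S_{ij}.$$

*One memoryless protocol, which shares outputs only inside clusters, does so for all such pairs at once. If $M(A)^2>1+\mathsf S_{ij}$, there is a random initial state from which $\mathbf E\|x_i(k)-x_j(k)\|^2$ grows at least exponentially under every linear protocol.*

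**Proof.** Choose $s>\theta$ below the strength of every cluster. Apply (12) separately in each cluster with at least two agents, using the same $P$ and $K$. Give the other agents zero input. This proves sufficiency.

For the converse, fix any $s>\mathsf S_{ij}$. Take the partition from Lemma 2(b), and the weights from Lemma 1(b) on the contracted graph. In the notation of Lemma 4, its grounded Laplacian is $J=\sum_ew_eb_eb_e^T>0$, and its effective resistances are $R_e=b_e^TJ^{-1}b_e$. Here and below, sums run over crossing links. The choice of weights gives

$$\sum_ec_e\,b_eb_e^T/R_e\le sJ. \tag{15}$$

Apply Lemma 4 with $\Sigma_0=J^{-1}\otimes I_m$. Define $W_0=I_m$ and

$$W_{k+1}^{-1}=W_k^{-1}+s\,\frac{g_kg_k^T}{g_k^TW_kg_k},$$

omitting the last term when $g_k=0$. Then $\det W_k\ge(1+s)^{-k}$.

We claim that $\Sigma_k\ge J^{-1}\otimes W_k$. Suppose that this holds at time $k$. The step is immediate if $g_k=0$. Otherwise $h_e^T\Sigma_kh_e\ge R_e\,g_k^TW_kg_k$, and (10) and (15) yield

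$$\Sigma_{k+1}^{-1}\le J\otimes W_k^{-1}+\Big(\sum_ec_e\frac{b_eb_e^T}{R_e}\Big)\otimes\frac{g_kg_k^T}{g_k^TW_kg_k}\le J\otimes W_{k+1}^{-1}.$$

This proves the claim. Since $i$ and $j$ are separated, $\beta=b_{ij}^TJ^{-1}b_{ij}$ is positive. By (11),

$$\mathbf E\|x_i(k)-x_j(k)\|^2\ge\beta\operatorname{tr}\big[A_u^kW_k(A_u^k)^T\big]\ge\beta m\left(\frac{M(A)^2}{1+s}\right)^{k/m}. \tag{16}$$

If $\mathsf S_{ij}\le\theta$, we may take $s$ arbitrarily close to $\theta$ from above, so (16) excludes every fixed rate $\rho<1$. If $\mathsf S_{ij}<\theta$, taking $\mathsf S_{ij}<s<\theta$ gives exponential growth. ∎

**Remark 5.** Join two agents by $q$ disjoint paths of two edges, each edge having total capacity $c$. The maximum flow between them is $qc$. Yet $\mathsf S_{ij}\le2c$, because an intermediate agent can be cut off at cost $2c$. When $\theta>2c$, no number of such paths allows a linear protocol to bring the two agents together. The intermediate agents drift away, and the noise on their links grows with them.

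### 4.3 Restricted Sharing and Leader-follower Graphs

Fix an ordered partition $\mathcal V_1,\dots,\mathcal V_q$ of the agents into groups. Let $\mathcal E_l$ consist of the links with one end in $\mathcal V_l$ and the other in $\mathcal V_1\cup\dots\cup\mathcal V_l$. A linear protocol *respects* the partition if the inputs in $\mathcal V_l$ use only outputs from $\mathcal E_l$.

Put $\mathcal G_1=\mathcal G[\mathcal V_1]$. For $l\ge2$, let $\mathcal G_l$ have links $\mathcal E_l$ and nodes $\mathcal V_l\cup\{o\}$, where $o$ replaces all the earlier groups.

**Theorem 3.** *Under Assumptions 1–3, a linear protocol that respects the ordered partition and achieves mean square consensus exists if and only if*

$$M(A)^2<1+\min_l\mathsf S(\mathcal G_l).$$

*It can then be chosen memoryless, with exponential agreement.*

**Proof.** Suppose that $\mathsf S(\mathcal G_l)\le\theta$. If the earlier groups start at zero, they stay there. The agents of $\mathcal V_l$ then evolve as a network on $\mathcal G_l$, with $x_o=u_o=0$ if $l\ge2$. The proof of (14) does not use connectivity, and its initial states vanish on $U_0$. Choosing $U_0$ to contain $o$, when present, shows that consensus fails.

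Conversely, choose $s>\theta$ below every $\mathsf S(\mathcal G_l)$. Use (12) on each $\mathcal G_l$, with the same $P$ and $K$. If $\mathcal V_1$ is a single agent, give it zero input. For $l\ge2$, subtract the input computed for $o$, as in Remark 2.

The first group agrees exponentially. Fix $a\in\mathcal V_1$, and suppose that all groups before $\mathcal V_l$ agree exponentially with $a$. Let $\zeta$ and $\zeta'$ collect the differences $x_i-x_a$ in $\mathcal V_l$ and in the earlier groups, respectively. Then

$$\zeta(k+1)=F(k)\zeta(k)+F'(k)\zeta'(k).$$

Here $F(k)$ is the closed-loop matrix on $\mathcal G_l$ in coordinates relative to $o$, and $F'(k)$ is affine in the uncertainties at time $k$. Let $V$ be the Lyapunov function for $\mathcal G_l$, viewed as a positive definite form in $\zeta$. By (13) and Minkowski's inequality,

$$\sqrt{\mathbf EV(k+1)}\le\sqrt{\rho\,\mathbf EV(k)}+C\sqrt{\mathbf E\|\zeta'(k)\|^2}.$$

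Thus $\zeta$ decays exponentially in mean square. Induction on $l$ completes the proof. ∎

**Corollary 1.** *Let Assumptions 1–3 hold.*

*(a) Suppose that every link has $j(e)<i(e)$, so that the graph is acyclic with leader 1. A local linear protocol achieves mean square consensus if and only if*

$$M(A)^2<1+\min_{i\ge2}\sum_{e:\,i(e)=i}\sigma_e^{-2}.$$

*(b) Suppose that the graph is undirected with $N_e$ edges, and that all variances equal $\sigma^2$. A local linear protocol achieves consensus if $\sigma^2\theta<1$. No linear protocol does if $\sigma^2\theta\ge2N_e/(N-1)$. For simple planar graphs these bounds differ by a factor less than six.*

**Proof.** For (a), take singleton groups in increasing order. Respecting this partition is the same as being local. For (b), apply (a) to a spanning tree directed away from its root, and bound $\mathsf S$ using the partition into singletons. A simple planar graph has $N_e<3(N-1)$. ∎

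### 4.4 Prescribed Outputs and Delays

Now let $K$ be a given constant row. We consider finite-dimensional, proper, linear time-invariant (LTI) protocols. Such a protocol is *stabilizing* if the state differences and the protocol state tend to zero in mean square from every initial condition.

We use the mean square small gain theorem [2,24]. Consider an LTI system with strictly proper transfer matrix $T$, in feedback with gains satisfying Assumption 2. The loop is mean square stable if and only if the system is internally stable and the matrix $[\sigma_e^2\|T_{ef}\|_2^2]$ has spectral radius less than one. The latter condition is equivalent to the existence of $v_e>0$ with

$$\sum_f\|T_{ef}\|_2^2\,v_f<c_ev_e\qquad\text{for all }e. \tag{17}$$

**Theorem 4.** *Let Assumptions 1–3 hold, and let $(K,A)$ be detectable. A stabilizing LTI protocol with shared link outputs exists if and only if the single system*

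$$x(k+1)=Ax(k)+Bu(k),\qquad y(k)=[1+\Delta(k)]Kx(k),$$

*with independent zero-mean $\Delta(k)$ of variance $1/\mathsf S(\mathcal G)$, is mean square stabilizable by LTI output feedback.*

**Proof.** In the single loop, consider the transfer function from an additive measurement noise to $Kx$. By the Youla parametrization, internally stabilizing controllers produce exactly a set

$$\mathcal C=\{t_0+t_1\psi:\ \psi\in\mathcal{RH}_\infty\}.$$

Put $\theta_K=\inf_{t\in\mathcal C}\|t\|_2^2$. By the small gain theorem, the single system is stabilizable if and only if $\theta_K<\mathsf S$.

In the coordinates $x_i-x_1$ and $u_i-u_1$, the network consists of $N-1$ copies of the agent. Let $z=(K(x_i-x_1))_{i\ge2}$, and let $b_e$ be $d_e$ without its first entry. Then $y_e=b_e^Tz+\nu_e$ with $\nu_e=\Delta_eb_e^Tz$. Let $T_{ef}$ be the transfer function from $\nu_f$ to $b_e^Tz$. For weights $w$, put $J=\sum_ew_eb_eb_e^T$, so that $R_e=b_e^TJ^{-1}b_e$.

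Suppose that $\theta_K<\mathsf S$, and choose $t\in\mathcal C$ with $\|t\|_2^2<\mathsf S$. Lemma 1(a) gives weights with $\|t\|_2^2\,w_eR_e<c_e$. Set $u_1=0$, and let each other agent apply the corresponding single-loop controller to its entry of

$$J^{-1}\sum_fw_fb_fy_f=z+J^{-1}\sum_fw_fb_f\nu_f.$$

The nominal loop is internally stable, and $T_{ef}=t\,w_fb_e^TJ^{-1}b_f$. For $v_f=1/w_f$, the left side of (17) equals $\|t\|_2^2R_e<c_ev_e$. The protocol is therefore stabilizing.

Conversely, take a stabilizing protocol and a solution $v$ of (17). Put $w_f=1/v_f$. Fix $e$ and let $\phi=J^{-1}b_e/R_e$, so that $b_e^T\phi=1$ and $\phi^TJ\phi=1/R_e$.

The nominal protocol internally stabilizes the $N-1$ copies. Hence the transfer matrix from a measurement disturbance on $z$ to $z$ is $t_0I+t_1\Psi$ for some stable matrix $\Psi$. A disturbance in direction $\phi$ enters link $f$ with coefficient $b_f^T\phi$. Consequently,

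$$t:=\sum_fT_{ef}\,b_f^T\phi=t_0+t_1\,b_e^T\Psi\phi\in\mathcal C.$$

The Cauchy–Schwarz inequality and (17) give

$$\theta_K\le\|t\|_2^2\le\Big(\sum_f\|T_{ef}\|_2^2v_f\Big)\phi^TJ\phi<\frac{c_e}{w_eR_e}.$$

This holds for every $e$. Lemma 1(a) now yields $\theta_K<\mathsf S$, the case $\theta_K=0$ being trivial. ∎

**Remark 6.** Single-channel formulas for delays and nonminimum-phase zeros [25] thus carry over to networks. For example, take $A=a$ with $|a|>1$ and $B=K=1$, and let all outputs be used with a delay of $D$ steps. Absorb the delay into the agent model. Then $t$ must have relative degree at least $D+1$ and modulus one at $a$, and the exact LTI condition becomes

$$a^{2D}(a^2-1)<\mathsf S.$$

When $D$ is the diameter of the graph, the required sharing can be done by error-free forwarding at one hop per step.

## 5 Consensus via Uncertain Input Channels

In the second model of [1], the links are ideal and the inputs are uncertain:

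$$x_i(k+1)=Ax_i(k)+[1+\tilde\Delta_i(k)]Bu_i(k). \tag{18}$$

**Assumption 4.** The variables $\tilde\Delta_i(k)$ are independent over $i$ and $k$, with mean zero and variance $1/c_i$, where $0<c_1\le\dots\le c_N<\infty$.

Define

$$\tilde{\mathsf S}=\min_{2\le q\le N}\frac{c_1+\dots+c_q}{q-1}.$$

This is the strength of a cycle with edge capacities $c_1,\dots,c_N$.

**Theorem 5.** *Let Assumptions 1 and 4 hold. If $M(A)^2<1+\tilde{\mathsf S}$, a static linear feedback of all relative states achieves mean square consensus for (18). Otherwise no causal controller does, even if it is nonlinear and knows all states.*

**Proof.** Put

$$\varphi(s)=\sum_i\max\{0,1-c_i/s\}=\max_{0\le q\le N}\Big(q-\frac{c_1+\dots+c_q}{s}\Big).$$

Then $\varphi(s)<1$ for $0<s<\tilde{\mathsf S}$, and $\varphi(\tilde{\mathsf S})=1$.

For a probability vector $p$, write $\xi_i=x_i-\sum_jp_jx_j$ and $\bar u=\sum_jp_ju_j$. Let $\|\xi\|_P^2=\xi^TP\xi$ and $V_P=\sum_ip_i\|\xi_i\|_P^2$. Given the past and the current input, the expectation of $V_P(k+1)$ is

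$$\sum_ip_i\|A\xi_i+B(u_i-\bar u)\|_P^2+B^TPB\sum_i\frac{p_i(1-p_i)}{c_i}u_i^2. \tag{19}$$

Suppose that $\theta<s<\tilde{\mathsf S}$. Since $\varphi(s)<1$, we can choose $p_i>0$ with $1-p_i\le c_i/s$. Take $P$, $\gamma$ and $K$ from (8) and (12), and put $u_i=\gamma K\xi_i$. Then $\bar u=0$, and (19) is at most

$$\sum_ip_i\,\xi_i^T\big[A^TPA-2\gamma\Omega+\gamma^2(1+1/s)\Omega\big]\xi_i=V_{P-Q}(k).$$

Consensus follows.

Now suppose that $\theta\ge\tilde{\mathsf S}$. Pass to the quotient by the stable subspace of $A$. We may then assume that $A$ is $m\times m$ with $|\det A|=M(A)$, and $B\ne0$ by stabilizability.

Take $s=\tilde{\mathsf S}$, $\gamma=s/(1+s)$ and $p_i=\max\{0,1-c_i/s\}$. Then $p_i(1-p_i)/c_i=p_i/s$. Use $\sum_ip_iu_i^2\ge\sum_ip_i(u_i-\bar u)^2$ in (19), and minimize each term over $u_i-\bar u$. For every $P>0$, this bounds (19) below by $V_{\mathcal R(P)}(k)$, where

$$\mathcal R(P)=A^T\big[P-\gamma PB(B^TPB)^{-1}B^TP\big]A>0.$$

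Iteration gives $\mathbf EV_I(k)\ge V_{\mathcal R^k(I)}(0)$. Moreover,

$$\det\mathcal R(P)=\frac{M(A)^2}{1+s}\det P\ge\det P,$$

so $\operatorname{tr}\mathcal R^k(I)\ge m$.

Choose $i$ with $p_i>0$, and note that $p_i<1$. Start agent $i$ at each of the $m$ coordinate vectors in turn, with all other agents at zero. The resulting values of $\mathbf EV_I(k)$ sum to at least $mp_i(1-p_i)$ for every $k$. Consensus therefore fails from at least one of these states. ∎

**Remark 7.** For equal variances $\varrho^2$, the limit is $\varrho^2\theta<N/(N-1)$. The condition printed in Section 5 of the arXiv version of [1] is $(\alpha\lambda_i-1)^2+\alpha^2\varrho^2\lambda_i<M(A)^{-2}$. On a complete graph it would allow $\varrho^2\theta<N$, which exceeds the limit when $N\ge3$. Its last factor $\lambda_i$ should be $\lambda_i^2$, as the estimate in the proof there indicates.

## 6 Numerical Examples

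The values in this section are computed from the formulas above.

**A cycle.** Take the six-agent cycle of [1], with variance $1.5$ on each of its twelve links. Then $\mathsf S=8/5$. The table lists the admissible Mahler measures.

| Design | Bound on $M(A)$ |
|---|---|
| Condition (1), with the best value $\alpha=1/4$ | $\sqrt{4/3}\approx1.155$ |
| Local protocol on a spanning tree | $\sqrt{5/3}\approx1.291$ |
| Exact limit with shared outputs | $\sqrt{13/5}\approx1.612$ |

Equal weights give $w_eR_e=5/12$. For $A=1.6$, $B=1$, $K=-1.6$ and $\gamma=8/13$, protocol (12) gives exactly $\mathbf EV(k+1)=(2.56/2.6)\,\mathbf EV(k)$. This matches the rate in the lower bound (14).

**A grid.** Consider an undirected square grid with all variances equal to $\sigma^2$. A set of $v$ lattice points occupying $a$ rows and $b$ columns spans at most $2v-a-b\le2v-2\sqrt v$ edges. Inside an $\ell\times\ell$ block, $\ell\ge2$, this is at most $\kappa(v-1)$ with $\kappa=2\ell/(\ell+1)$. Equality holds for the full block. A partition of the block into $p$ parts therefore cuts at least $\kappa(p-1)$ edges, with equality for singletons. Hence the block has strength

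$$\frac{4\ell}{(\ell+1)\sigma^2}.$$

Tile a larger grid by such blocks, ordered row by row. Every block after the first has at least $\ell\ge\kappa$ edges to earlier blocks, so adding the node $o$ does not lower its strength. By Theorem 3, sharing within blocks and their boundary links attains at least the fraction $\ell/(\ell+1)$ of the limit, whatever the size of the grid.

On a $100\times100$ grid, the exact limit is $\sigma^2\theta<400/101\approx3.96$. Blocks of size $4\times4$ allow $\sigma^2\theta<3.2$, whereas (1) requires $\sigma^2\theta<5\times10^{-4}$. These are asymptotic statements, and transients along a long chain of blocks may be large.

**Two clusters.** Join two complete graphs on six nodes by two edges, and give every edge total capacity one. Each complete graph has strength $3$, and the whole graph has strength $2$. By Theorem 2, all agents can agree exponentially for $\theta<2$. For $2\le\theta<3$, only agents in the same complete graph can do so. For $\theta\ge3$, no pair can.

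## 7 Conclusions

For single-input agents with a common gain row and shared link outputs, linear protocols achieve mean square consensus exactly when $M(A)^2-1$ is below the strength of the graph weighted by the inverse variances. The strengths of subgraphs determine which agents can still agree exponentially beyond that limit. Exact conditions also follow for ordered groups, for LTI protocols with a prescribed output, and for uncertain inputs.

The strength bound applies to every local linear protocol, but local protocols need not attain it. We have found their exact threshold on acyclic graphs, and bounded it within a factor of six on simple planar undirected graphs with equal variances. Their threshold on general graphs, and the effect of using different gain rows on different links, are not settled here.
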